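\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\h}{\mathcal{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\Rot}{\mathsf{R}}
\newcommand{\Dec}{\mathsf{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\mnt}{\mathrm{mnt}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Thin}{\mathrm{Thin}}
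\newcommand{\ntl}{\mathbin{\mathrm{U}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Model Checking Quantum Continuous-Time Markov Chains\\ over Unbounded Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Mei, Guan and Yu showed, under Schanuel's conjecture, that time-bounded signal temporal logic (STL) is decidable over quantum continuous-time Markov chains (QCTMCs). We study the full logic, in which unbounded and metric operators are nested freely. Under the same conjecture, we decide it for all closed quantum systems and for all QCTMCs with commensurable frequencies, from every algebraic initial state. Without any conjecture, we show that it is undecidable for one fixed qutrit, where signals are polynomials in the entries of the state. Finally, under Schanuel's conjecture, we classify all QCTMCs with respect to random initial states. Full STL is decidable from almost every initial state, given access to its digits, if and only if the generator is diagonalisable or has commensurable frequencies. The same condition characterises when satisfaction probabilities are computable.
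\end{abstract}

\section{Introduction}
A finite quantum system in contact with a memoryless environment is described by a density operator $\rho(t)$ obeying a linear differential equation $\rho'=\L(\rho)$. Many natural questions about such a system have no deadline. One may ask whether a population stays below a threshold forever, or whether every loss of coherence is followed by a revival. A quantum system may oscillate forever with several incommensurable frequencies, so these questions cannot in general be answered by inspecting a steady state.

Xu, Mei, Guan and Yu~\cite{XMGY21} named this model the quantum continuous-time Markov chain (QCTMC). Their main theorem says that, under Schanuel's conjecture, signal temporal logic (STL) with \emph{bounded} time intervals is decidable over it. Continuous stochastic logic was treated in~\cite{XMG22}. Jiang et al.~\cite{JFX23} gave a faster procedure for repeated reachability within a finite horizon, and stressed in their Remark~3 that the time bound is a real restriction.

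More is known about classical linear systems. Chonev, Ouaknine and Worrell~\cite{COW16} decided, under Schanuel's conjecture, whether an exponential polynomial has a zero in a bounded interval. For unbounded intervals they treated cases with one or two independent frequencies and exhibited a Diophantine obstacle in general. Guan and Yu~\cite{GuY20} used the conjecture to check a linear-time logic on classical chains. Almagor et al.~\cite{AKOW20} synthesised o-minimal invariants by separating the rotating part of a flow from the rest, a technique that Karimov~\cite{Kar24} developed in discrete time. Also in discrete time, Karimov, Ouaknine and Worrell~\cite{KOW20} checked LTL in low dimension by bounding the until operators, an idea related to effectively almost periodic words~\cite{MSU03}. We use both techniques. The recent preprints on the Skolem and positivity problems~\cite{Sko26a,Sko26b} concern recurrence sequences rather than flows. A proof of Schanuel's conjecture has also been announced (see~\cite[Appendix~I]{Pin26}). We do not rely on it, and we state the conjecture as a hypothesis wherever it is used.

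Call the imaginary parts of the eigenvalues of $\L$ its \emph{frequencies}, and the dimension of their $\Q$-span its \emph{frequency rank}. All generators have algebraic entries, and signals are polynomials in the entries of $\rho(t)$. Our contributions are the following.
\begin{enumerate}
\item Under Schanuel's conjecture, we give a terminating algorithm for full STL over any QCTMC with an algebraic initial state. It returns either the truth value or a specific obstruction, a shrinking target. The obstruction is never reported for bounded formulas, which recovers the theorem of~\cite{XMGY21}. Nor is it reported for closed systems, whatever their dimension and number of frequencies, or in frequency rank at most one (Theorem~\ref{thm:exact}).
\item Under Schanuel's conjecture, we overcome the obstruction for every diagonalisable generator and almost every initial state (Theorem~\ref{thm:random}).
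\item Unconditionally, every non-diagonalisable generator of frequency rank at least two has an undecidable model checking problem, from every initial state outside three proper linear subspaces (Theorem~\ref{thm:undec}). Under the conjecture, this completes a dichotomy for random initial states, and shows that full STL is decidable in dimension $d$ exactly when $d\le2$ (Theorem~\ref{thm:main}).
\end{enumerate}
We do not decide every instance consisting of a diagonalisable generator and a \emph{prescribed} initial state; see Section~\ref{S8}.

\paragraph{Organisation}
Section~\ref{S2} collects the results we quote. Sections~\ref{S3} and~\ref{S4} present the model and the logic. Section~\ref{S5} treats algebraic initial states and Section~\ref{S6} random ones. Section~\ref{S7} proves undecidability and the dichotomy, and Section~\ref{S8} concludes.

\section{Preliminaries}\label{S2}
\subsection{Number Theory}
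We write $\mathbb{A}$ for the algebraic numbers and $\|x\|$ for the distance from $x\in\R$ to $\Z$.

\begin{theorem}[{see~\cite{Bak75,Cas57}}]\label{thm:nt}\leavevmode
\begin{itemize}
\item \textup{(Lindemann--Weierstrass)} The exponentials of $\Q$-linearly independent algebraic numbers are algebraically independent.
\item \textup{(Dirichlet)} For reals $\xi$ and $Q\ge1$ there is a reduced fraction $p/q$ with $1\le q\le Q$ and $|\xi-p/q|\le1/(qQ)$.
\item \textup{(Roth)} For a real irrational $\alpha\in\mathbb{A}$ and $\delta>0$ there is $c>0$ with $|\alpha-p/q|\ge cq^{-2-\delta}$ for all fractions $p/q$.
\item \textup{(Kronecker)} Let $\omega\in\R^k$ have $\Q$-linearly independent entries, let $B\subseteq\R^k$ be open and nonempty, and let $t_0\ge0$. There is $N$ such that for every $\theta\in\R^k$ some $s\in[t_0,N]$ satisfies $\theta+s\omega\in B+2\pi\Z^k$.
\end{itemize}
\end{theorem}
The uniformity of $N$ in the last item follows from compactness of the torus.

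\begin{conjecture}[Schanuel]\label{SC}
If $z_1,\dots,z_n\in\mathbb{C}$ are linearly independent over $\Q$, then at least $n$ of the numbers $z_1,\dots,z_n,e^{z_1},\dots,e^{z_n}$ are algebraically independent.
\end{conjecture}

\subsection{Model Theory}
Let $\mathfrak{R}$ be the ordered real field with the exponential function and the restrictions of $\sin$ and $\cos$ to $[0,1]$. Unless stated otherwise, \emph{definable} refers to $\mathfrak{R}$. Real algebraic numbers, $\pi$, and sine and cosine on any bounded rational interval are definable without parameters.

The structure $\mathfrak{R}$ is o-minimal~\cite{DMM94}. We use these standard consequences~\cite{Dri98}. A definable function of one variable is eventually continuous and monotone. A definable family of nonempty sets has a definable choice function. The sets of a definable family have boundedly many connected components. The boundary of a definable set is Lebesgue null.

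\begin{theorem}[{Macintyre--Wilkie~\cite{MaW96}, \cite[Theorem~3.1]{Mac16}}]\label{thm:MW}
Under Conjecture~\ref{SC}, the first-order theory of $\mathfrak{R}$ is decidable.
\end{theorem}

Under the conjecture, the volume of a bounded set defined without parameters can therefore be computed to any precision. One counts the cubes of finer and finer grids that lie in the set and those that meet it. The two bounds converge because the boundary is null.

\begin{theorem}[Miller~\cite{Mil94a,Mil94b}]\label{thm:Miller}
Let $f\colon(0,1)\to\R$ be definable, with parameters, in the real field with all restricted analytic functions and all real powers. Then $f$ vanishes near $0$, or $f(u)\sim cu^b$ as $u\to0^+$ for some reals $c\ne0$ and $b$.
\end{theorem}

\section{Quantum Continuous-Time Markov Chain}\label{S3}
\begin{definition}[\cite{XMGY21}]
A \emph{QCTMC} is a pair $(\h,\L)$, where $\h$ is a Hilbert space of finite dimension $d$ and $\L$ is a Lindblad generator
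\[
\L(\rho)=-\imath\HH\rho+\imath\rho\HH+\sum_j\Bigl(\LL_j\rho\LL_j^\dag-\tfrac12\LL_j^\dag\LL_j\rho-\tfrac12\rho\LL_j^\dag\LL_j\Bigr).
\]
Here $\HH$ is Hermitian, the sum is finite, and all entries of $\HH$ and $\LL_j$ are algebraic. The QCTMC is \emph{closed} if there are no $\LL_j$.
\end{definition}

Let $\A\cong\R^{d^2-1}$ be the affine space of Hermitian operators of trace one, with real and imaginary parts of entries as coordinates. The density operators form a compact set $\D\subseteq\A$ with nonempty interior. For any $\rho\in\A$ we write $\rho(t)=e^{t\L}\rho$.

We split the flow as in~\cite{AKOW20}. Compute a $\Z$-basis $\omega=(\omega_1,\dots,\omega_k)$ of the group generated by the frequencies. If that group is trivial, put $k=1$ and $\omega_1=1$. So $k=1$ exactly when the frequency rank is at most one. For each eigenvalue $\nu$ write $\Im\nu=m_\nu\cdot\omega$ with $m_\nu\in\Z^k$. For $\theta\in\R^k$, let $\Rot(\theta)$ act on the generalised eigenspace of $\nu$ as the scalar $e^{\imath m_\nu\cdot\theta}$, and define $\Dec(t)$ by
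\begin{equation}\label{eq:split}
e^{t\L}=\Rot(t\omega)\Dec(t).
\end{equation}
All these maps commute, and $\Rot$ is $2\pi\Z^k$-periodic. The entries of $\Dec(t)$ are algebraic linear combinations of the functions $t^je^{t\Re\nu}$. Only $j=0$ occurs if $\L$ is diagonalisable.

Taking adjoints exchanges the generalised eigenspaces of $\nu$ and $\bar\nu$, and the trace vanishes on those with $\nu\neq0$. Hence $\Rot(\theta)$ and $\Dec(t)$ preserve $\A$. The maps $\Rot(\theta)$ form a compact group, so they also preserve Lebesgue measure on $\A$.

\begin{example}\label{ex1}
Take the closed qutrit with $\HH=\mathrm{diag}(0,1,\sqrt2)$, started in the pure state whose entries all equal $\frac13$. Then $\omega=(1,\sqrt2)$ and $\Dec(t)$ is the identity. The coherences $x_1=3\Re\rho_{01}$ and $x_2=3\Re\rho_{02}$ evolve as $\cos t$ and $\cos\sqrt2t$. \qed
\end{example}

\section{Signal Temporal Logic}\label{S4}
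\begin{definition}[cf.~\cite{MaN04,XMGY21}]
STL formulas are generated by
\[
\phi::=p(\mathbf{x})\in\mathbb{I}\mid\neg\phi\mid\phi\wedge\phi\mid\phi\ntl^\I\phi .
\]
Here $p$ is a rational polynomial in the coordinates $\mathbf{x}$ of $\A$, and $\mathbb{I}\subseteq\R$ and $\emptyset\ne\I\subseteq[0,\infty)$ are intervals with rational or infinite endpoints. Atoms and Boolean connectives are evaluated at $\rho\in\A$ as usual, and
\[
\rho\models\phi_1\ntl^\I\phi_2\iff\exists s\in\I:\ \rho(s)\models\phi_2\ \text{ and }\ \forall s'\in[0,s):\rho(s')\models\phi_1 .
\]
A formula is \emph{bounded} if every $\I$ in it is bounded, and \emph{untimed} if every $\I$ is $[0,\infty)$.
\end{definition}

We use the usual abbreviations $\Diamond^\I$ and $\Box^\I$, and omit $\I=[0,\infty)$. Singleton time intervals are allowed. The logic of~\cite{XMGY21} consists of the bounded formulas whose atoms involve only populations, that is, sums of diagonal entries. By Tarski's quantifier elimination, every semialgebraic condition with algebraic coefficients is effectively a Boolean combination of atoms.

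The truth of a bounded formula $\psi$ at $\rho$ depends only on the states $\rho(s)$ with $0\le s\le\mnt(\psi)$, where $\mnt(\psi)$ is the largest sum of the numbers $\sup\I$ along a branch of its parse tree. Writing out the semantics thus gives a definition of $\{\rho\in\A:\rho\models\psi\}$ that uses exponentials, sines and cosines on bounded intervals only. We will reduce general formulas to bounded ones through the next notion.

\begin{definition}
An integer $N\ge1$ is a \emph{cutoff} of $\psi$ for $\rho$ if the set $\{t\ge0:\rho(t)\models\psi\}$ either lies in $[0,N]$ or meets every interval $[t,t+N]$ with $t\ge0$.
\end{definition}
Any integer larger than a cutoff is again a cutoff.

\begin{lemma}\label{lem:cut}
Let $\I$ be unbounded with $a=\inf\I$, and let $N$ be a cutoff of $\neg\phi_1\vee\phi_2$ for $\rho$. Then $\phi_1\ntl^\I\phi_2$ and $\phi_1\ntl^{\I\cap[0,a+1+N]}\phi_2$ have the same truth value at $\rho(t)$ for every $t\ge0$.
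\end{lemma}
\begin{proof}
Suppose that $s>a+1+N$ witnesses the first formula at $\rho(t)$. Then $\neg\phi_1\vee\phi_2$ holds at time $t+s>N$, so it also holds at some time $t+s'$ with $s'\in[a+1,a+1+N]$. Since $s'<s$, the formula $\phi_1$ holds on $[t,t+s']$. Hence $\phi_2$ holds at $t+s'$, and $s'$ witnesses the second formula. The remaining implications are trivial.
\end{proof}

\section{Checking STL Formulas from Algebraic States}\label{S5}
Fix a bounded formula $\psi$. For $\rho\in\A$ and $t\ge0$ define its \emph{target} and the \emph{width} of the target by
\begin{align*}
S_t(\rho)&=\{\theta\in\R^k:\Rot(\theta)\Dec(t)\rho\models\Diamond^{[0,1]}\psi\},\\
r(t,\rho)&=\sup\{\delta\in[0,1]:S_t(\rho)\text{ contains a translate of }[0,\delta]^k\},
\end{align*}
with $\sup\emptyset=0$. By periodicity, quantifiers over $\theta$ can be restricted to a bounded box, so $r$ is definable. Hence for each $\rho$ exactly one of three cases occurs as $t\to\infty$. The target is
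\begin{itemize}
\item \emph{wide} if $r(t,\rho)$ has a positive limit;
\item \emph{hollow} if $r(t,\rho)=0$ for all large $t$;
\item \emph{shrinking} if $r(t,\rho)$ is eventually positive and tends to $0$.
\end{itemize}
For each integer $N\ge1$ consider the definable condition
\[
\Rec_N(\rho):\qquad\forall t\ge0\ \ \forall\theta:\ \Rot(\theta)\Dec(t)\rho\models\Diamond^{[0,N]}\psi .
\]
By~\eqref{eq:split}, it implies that $N$ is a cutoff of $\psi$ for $\rho$.

\begin{lemma}\label{lem:wide}
If the target is wide, or if it is shrinking and $k=1$, then $\Rec_N(\rho)$ holds for some $N$.
\end{lemma}
\begin{proof}
We have $e^{s\L}\Rot(\theta)\Dec(t)=\Rot(\theta+s\omega)\Dec(t+s)$. So it suffices to find $N_0$ such that, for all $\theta$ and $t\ge0$, some $s\in[0,N_0]$ satisfies $\theta+s\omega\in S_{t+s}(\rho)$.

If the target is wide, choose definably, for large $t$, a cube in $S_t(\rho)$ of fixed positive side with corner in $[0,2\pi]^k$. The corner converges as $t\to\infty$. Hence one nonempty open set lies in $S_t(\rho)$ for all $t$ beyond some $t_0$, and Kronecker's theorem gives $N_0$.

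If the target is shrinking and $k=1$, choose definably $\vartheta(t)\in S_t(\rho)\cap[0,2\pi]$. This function is continuous on some $[t_0,\infty)$. As $s$ runs from $t_0$ to $N_0=t_0+4\pi/|\omega_1|$, the value $\theta+s\omega_1-\vartheta(t+s)$ changes by at least $2\pi$, so it meets $2\pi\Z$.
\end{proof}

A hollow target need not be empty. It may describe a tangency, or two signals switching at a prescribed distance in time. We show that an algebraic trajectory avoids all such coincidences after a computable time.

Let $a_1,\dots,a_h$ be a $\Z$-basis of the group generated by the real parts of the eigenvalues, and let $n=h+k$. The entries of $\mu=(a_1,\dots,a_h,\imath\omega_1,\dots,\imath\omega_k)$ are algebraic and $\Q$-linearly independent. For $F$ in the unique factorisation domain $\mathcal{R}=\mathbb{A}[z,w_1^{\pm1},\dots,w_n^{\pm1}]$ put
\[
F_\theta(s)=F\bigl(s,e^{a_1s},\dots,e^{a_hs},e^{\imath(\omega_1s+\theta_1)},\dots,e^{\imath(\omega_ks+\theta_k)}\bigr).
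\]
A \emph{root} of $F$ is a real $s$ with $F_0(s)=0$. If $F\ne0$ then $F_0\not\equiv0$, by linear independence of exponential monomials. Parts (1)--(3) of the next lemma follow arguments of~\cite{COW16}. Rational differences of roots were studied with Schanuel's conjecture in~\cite{GuY20}.

\begin{lemma}\label{lem:roots}
Assume Conjecture~\ref{SC}, and let $F,G\in\mathcal{R}$ be nonzero.
\begin{enumerate}
\item[(1)] If $s\ne0$ is an algebraic root of $F$, then $z-s$ divides $F$.
\item[(2)] If $F$ and $G$ are coprime, they have no common root $s\neq0$.
\item[(3)] Let $G$ be irreducible with root $s\ne0$. In a fixed neighbourhood of $s$, and for all small $\theta$, the function $G_\theta$ has exactly one real zero $s(\theta)$. Moreover $s(\theta)\to s$ as $\theta\to0$.
\item[(4)] If $s$ and $s'$ are transcendental roots of $F$ and $G$, respectively, and $s'-s\in\Q$, then $s=s'$.
\end{enumerate}
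\end{lemma}
\begin{proof}
(1) The numbers $e^{\mu_js}$ are algebraically independent by Lindemann--Weierstrass, so $F(s,w)$ is the zero Laurent polynomial.

(2) The common zero set of $F$ and $G$ has dimension at most $n-1$. But Conjecture~\ref{SC}, applied to $\mu_1s,\dots,\mu_ns$, shows that $(s,e^{\mu s})$ has transcendence degree at least $n$.

(3) The derivation $\partial=\partial_z+\sum_j\mu_jw_j\partial_{w_j}$ satisfies $(\partial G)_0=G_0'$. If $G_0'(s)=0$, then $G$ divides $\partial G$ by~(2), and so it divides every $\partial^jG$. Then $G_0$ vanishes to infinite order at $s$, which is impossible. So the root is simple.

Let $G^*$ arise from $G$ by conjugating the coefficients and inverting $w_{h+1},\dots,w_n$. It is irreducible, and $G^*_\theta=\overline{G_\theta}$ on $\R$. By~(2), $G^*=UG$ for a unit $U$. We have $|U_\theta|=1$ wherever $G_\theta\ne0$, hence everywhere by continuity. Take an analytic square root of $U_\theta$, as a function of time and $\theta$, near $(s,0)$. Then $\sqrt{U_\theta}\,G_\theta$ is real-valued, and the implicit function theorem applies to it.

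(4) Suppose $q=s'-s\neq0$. A rational linear relation among the $2n$ numbers $\mu_js,\mu_js'$ reads $\alpha s+\beta s'=0$ with $\alpha,\beta$ in the $\Q$-span of $\mu$. Then $(\alpha+\beta)s=-\beta q$, and the transcendence of $s$ forces $\alpha=\beta=0$. So the relation is trivial. By Conjecture~\ref{SC}, $(s,e^{\mu s},e^{\mu s'})$ has transcendence degree at least $2n$. However, $F(s,w)$ and $G(s',w)$ are nonzero Laurent polynomials over $\mathbb{A}(s)$ that vanish at $e^{\mu s}$ and $e^{\mu s'}$, respectively. So that degree is at most $1+2(n-1)$, a contradiction.
\end{proof}

The next lemma turns a small change of phases into a reparametrisation of time that the formula cannot detect, even through singleton time intervals.

\begin{lemma}\label{lem:stable}
Assume Conjecture~\ref{SC} and let $\rho$ be algebraic. One can compute an integer $t_*\ge2$ such that $t>t_*$ and $\rho(t)\models\psi$ imply $r(t-\frac12,\rho)>0$.
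\end{lemma}
\begin{proof}
For each atom $p\in\mathbb{I}$ of $\psi$ and each finite endpoint $c$ of $\mathbb{I}$, compute $F\in\mathcal{R}$ with $F_\theta(s)=p(\Rot(\theta)\rho(s))-c$. The signs of these real functions determine the atoms. Discard those $F$ that are zero. Choose $t_*\ge2$ such that $t_*-2\ge s$ for every real $s$ for which $z-s$ divides a remaining $F$.

Let $t>t_*$ satisfy $\rho(t)\models\psi$, and put $M=\mnt(\psi)$. Take a compact interval $J$ with $[t-1,t+M+1]\subseteq J\subseteq(t-2,\infty)$ whose endpoints are not roots of any $F$. Let $s_1<\dots<s_\ell$ be all the roots of the $F$'s in $J$. By Lemma~\ref{lem:roots}, they are transcendental and pairwise incongruent modulo $\Q$, and each is a root of just one irreducible factor, up to units.

By Lemma~\ref{lem:roots}(3) and compactness, for small $\theta$ there are points $s_1(\theta)<\dots<s_\ell(\theta)$, tending to $s_1,\dots,s_\ell$, such that the zeros of each $F_\theta$ in $J$ are exactly the $s_j(\theta)$ with $F_0(s_j)=0$. By continuity, $F_\theta$ and $F_0$ have the same sign at corresponding points $s_j(\theta)$, $s_j$ and on corresponding gaps.

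Choose an integer $b\ge1$ such that all time intervals of $\psi$ have endpoints in $\frac1b\Z$. The $s_j$ are distinct on the circle $\R/\frac1b\Z$, so their cyclic order survives a small perturbation. For small $\theta$, linear interpolation therefore gives an increasing homeomorphism $g$ of $\R$ with
\[
g(s_j)=s_j(\theta),\qquad g(s+\tfrac1b)=g(s)+\tfrac1b,\qquad|g(s)-s|<\tfrac12 .
\]
(If $\ell=0$, take the identity.) For $s\in[t,t+M]$, the operators $\rho(s)$ and $\Rot(\theta)\rho(g(s))$ satisfy the same atoms. Moreover, $s'-s\in\I$ is equivalent to $g(s')-g(s)\in\I$ for every time interval $\I$ of $\psi$. By structural induction, the two operators agree on each subformula $\psi'$ for all $s\in[t,t+M-\mnt(\psi')]$.

In particular $\Rot(\theta)\rho(g(t))\models\psi$, so $\Rot(\theta)\rho(t-\frac12)\models\Diamond^{[0,1]}\psi$ for all small $\theta$. By~\eqref{eq:split}, $S_{t-1/2}(\rho)$ contains a neighbourhood of $(t-\frac12)\omega$.
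\end{proof}

\begin{algorithm}[ht]
\caption{\textsf{Checking an STL Formula over Unbounded Time}}\label{alg}
\begin{algorithmic}[1]
\Require a QCTMC, an algebraic $\rho\in\D$, and an STL formula $\phi$.
\Ensure the truth value of $\rho\models\phi$, or a formula with a shrinking target.
\While{$\phi$ is not bounded}
\State pick a subformula $\phi_1\ntl^\I\phi_2$ with $\I$ unbounded and $\phi_1,\phi_2$ bounded;
\State $\psi\gets\neg\phi_1\vee\phi_2$;
\If{the target of $\psi$ is hollow}
\State find an integer $N\ge t_*$ with $r(t,\rho)=0$ for all $t\ge N-1$;\label{ln:hollow}
\ElsIf{the target is wide or $k=1$}
\State find an integer $N$ with $\Rec_N(\rho)$;\label{ln:wide}
\Else
\State \Return ``the target of $\psi$ is shrinking'';\label{ln:fail}
\EndIf
\State replace $\I$ by $\I\cap[0,\inf\I+1+N]$;
\EndWhile
\State \Return the truth value of $\rho\models\phi$.
\end{algorithmic}
\end{algorithm}

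We analyse Algorithm~\ref{alg} under Conjecture~\ref{SC}.

\paragraph{Soundness of Algorithm~\ref{alg}}
The number $N$ is a cutoff of $\psi$ for $\rho$. In Line~\ref{ln:hollow} this follows from Lemma~\ref{lem:stable}, and in Line~\ref{ln:wide} from the definition of $\Rec_N$. By Lemma~\ref{lem:cut}, each replacement preserves the truth of the subformula at all times, and hence the truth of $\phi$. \qed

\paragraph{Termination of Algorithm~\ref{alg}}
Each test, including the final one, is a sentence about $\mathfrak{R}$ and is decided by Theorem~\ref{thm:MW}. The search in Line~\ref{ln:hollow} succeeds by definition, and the one in Line~\ref{ln:wide} by Lemma~\ref{lem:wide}. Each round removes one unbounded operator. \qed

\begin{theorem}\label{thm:exact}
Assume Conjecture~\ref{SC}. For every QCTMC, algebraic initial state $\rho$ and STL formula $\phi$, Algorithm~\ref{alg} halts, and it either decides $\rho\models\phi$ or reports a shrinking target. It decides $\rho\models\phi$ in each of the following cases:
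\begin{enumerate}
\item[(1)] $\phi$ is bounded;
\item[(2)] the QCTMC is closed;
\item[(3)] the frequency rank is at most one, which holds whenever $d\le2$;
\item[(4)] $\L(\rho)=-\imath\HH\rho+\imath\rho\HH+\gamma(\tr(\rho)\id/d-\rho)$ with $\gamma>0$ (depolarising noise), and all atoms of $\phi$ are affine.
\end{enumerate}
\end{theorem}
\begin{proof}
It remains to exclude Line~\ref{ln:fail}. In case~(1) the loop is not entered. In case~(2), $\L$ is diagonalisable with imaginary spectrum, so $\Dec(t)$ is the identity and $r(t,\rho)$ does not depend on $t$. In case~(3) we have $k=1$. For $d=2$, the generator acts on the four-dimensional real space of Hermitian operators and has the eigenvalue $0$, so it has at most one pair of non-real eigenvalues.

In case~(4), $\Rot(\theta)\Dec(t)\rho=\id/d+e^{-\gamma t}\Rot(\theta)(\rho-\id/d)$. An affine function of this operator has the form $c+e^{-\gamma t}f(\theta)$ with $f$ bounded. For large $t$ its sign depends on $\theta$ only. So $S_t(\rho)$ is eventually constant, and the target is not shrinking.
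\end{proof}

\begin{example}
In Example~\ref{ex1} let $\psi_1\equiv x_1+x_2>\frac{19}{10}$ and $\psi_2\equiv(x_1=0)\wedge\Diamond^{[1,1]}(x_2=0)$. The target of $\psi_1$ contains a fixed neighbourhood of $0$, so it is wide. The target of $\psi_2$ is a countable union of segments in the plane, so its width is always $0$, and we may take $t_*=2$. The only zero of $x_1$ in $[0,2]$ is $\pi/2$, where $\psi_2$ fails. Hence $\Box\Diamond\psi_1\wedge\Box\neg\psi_2$ holds. \qed
\end{example}

\section{Checking STL Formulas from Random States}\label{S6}
Let $\Pr$ be the normalised Lebesgue measure on $\D$, also known as the Hilbert--Schmidt measure. We extend it to all subsets as an outer measure. For a diagonalisable generator, we show that a shrinking target shrinks exponentially, so that few initial states visit it late. We keep the notation of Section~\ref{S5}, and write $|S|$ for the fraction of $[0,2\pi]^k$ occupied by a periodic set $S$.

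\begin{lemma}\label{lem:erode}
Under Conjecture~\ref{SC}, one can compute $C$ such that $|S_t(\rho)|\le C\,r(t,\rho)$ for all $t\ge0$ and $\rho\in\A$.
\end{lemma}
\begin{proof}
Let $\mathbf{e}_1,\dots,\mathbf{e}_k$ be the unit vectors. For $\delta\in(0,1]$ put $S^0=S_t(\rho)$ and
$S^j=\{\theta:\theta+[0,\delta]\mathbf{e}_j\subseteq S^{j-1}\}$.
By o-minimality there is an integer $C'\ge1$, independent of $t,\rho,\delta,j$, such that every axis-parallel line meets $S^j\cap[0,2\pi]^k$ in at most $C'$ intervals. For a given $C'$ this is a first-order sentence, so we can find one by search.

On a line in direction $\mathbf{e}_j$, a point of $S^{j-1}\setminus S^j$ lies within $\delta$ of the right end of its interval in $S^{j-1}\cap[0,2\pi]^k$. By Fubini's theorem, $|S^{j-1}\setminus S^j|\le C'\delta$. If $\delta>r(t,\rho)$, then $S^k=\emptyset$, and so $|S^0|\le kC'\delta$. Thus $C=kC'$ works when $r(t,\rho)<1$, and it works trivially when $r(t,\rho)=1$.
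\end{proof}

\begin{lemma}\label{lem:ae}
Assume Conjecture~\ref{SC}, and let $\L$ be diagonalisable or of frequency rank at most one. Given a bounded $\psi$ and a rational $\varepsilon>0$, one can compute an integer that is a cutoff of $\psi$ for all $\rho\in\D$ outside a set of probability at most $\varepsilon$.
\end{lemma}
\begin{proof}
Let $\Thin_N(\rho)$ state that $r(t,\rho)\le e^{-t/N}$ for all $t\ge N$. We claim that every $\rho\in\A$ satisfies $\Rec_N$ or $\Thin_N$ for some $N$. A hollow target satisfies $\Thin_N$ for large $N$. By Lemma~\ref{lem:wide}, only a shrinking target with $\L$ diagonalisable remains. In that case the entries of $\Dec(t)$ are linear combinations of real powers of $u=e^{-t}$. The truth set of $\Diamond^{[0,1]}\psi$ is definable from restricted analytic functions, so Theorem~\ref{thm:Miller} applies to $u\mapsto r(-\log u,\rho)$. It gives $r(t,\rho)\sim ce^{-bt}$, and $b>0$ because the width tends to $0$. This proves the claim.

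Let $K=\bigcup_\theta\Rot(\theta)\D$, which is compact and definable. Let $Y_N$ and $Z_N$ be the subsets of $K$ defined by $\Rec_N$ and $\Thin_N$. Both increase with $N$, and together they exhaust $K$. The set $Z_N$ is invariant under every $\Rot(\theta)$, because $S_t(\Rot(\theta)\rho)=S_t(\rho)-\theta$. Since volumes are computable, we can find $N$ with
$\vol(K\setminus(Y_N\cup Z_N))<\frac\varepsilon2\vol(\D)$.

For an integer $j\ge N$ let $W_j=\{\rho\in Z_N:\rho(j)\models\Diamond^{[0,1]}\psi\}$. The map $\Rot(\theta)$ preserves both $Z_N$ and volume, so
$\vol(W_j)=\vol\{\rho\in Z_N:\theta+j\omega\in S_j(\rho)\}$ for every $\theta$. Averaging over $\theta$ and applying Lemma~\ref{lem:erode} gives
\[
\vol(W_j)=\int_{Z_N}|S_j(\rho)|\,\mathrm{d}\rho\le Ce^{-j/N}\vol(K).
\]
So we can compute $N'\ge N$ with $\sum_{j\ge N'}\vol(W_j)<\frac\varepsilon2\vol(\D)$. If $\rho\in Z_N$ lies in none of these $W_j$, then $\psi$ fails at all times $t\ge N'$. If $\rho\in Y_N$, then $N$ is already a cutoff. Hence $N'$ is as required.
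\end{proof}

We say that STL is \emph{decidable relative to $\rho$} if some algorithm, with access to the binary expansions of the coordinates of $\rho$, decides $\rho\models\phi$ for every STL formula $\phi$. For algebraic $\rho$ this is ordinary decidability.

\begin{theorem}\label{thm:random}
Assume Conjecture~\ref{SC}, and let $\L$ be diagonalisable or of frequency rank at most one.
\begin{enumerate}
\item[(1)] From $\L$, an STL formula $\phi$ and a rational $\varepsilon>0$ one can compute a bounded formula that agrees with $\phi$ on $\D$ outside a set of probability at most $\varepsilon$.
\item[(2)] $\Pr\{\rho:\rho\models\phi\}$ can be computed to any precision from $\L$ and $\phi$.
\item[(3)] For almost every $\rho\in\D$, STL is decidable relative to $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $\phi$ have $m$ unbounded operators. Remove them from the inside out by Lemma~\ref{lem:cut}, each time applying Lemma~\ref{lem:ae} with error $\varepsilon/m$.

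(2) Apply (1) and compute the volume of a definable set.

(3) Enumerate the formulas as $\phi_1,\phi_2,\dots$ and fix a rational $\varepsilon>0$. On input $\phi_j$, compute a bounded $\phi_j'$ by~(1) with error $\varepsilon2^{-j}$. Read digits of $\rho$ until $\phi_j'$ has a constant truth value on the resulting box, which Theorem~\ref{thm:MW} can test, and return that value. This halts unless $\rho$ lies on the boundary of the truth set of $\phi_j'$, which is null. So this one algorithm is correct on \emph{all} formulas for all $\rho$ outside a set of probability at most $\varepsilon$. Since $\varepsilon$ is arbitrary, the states for which no algorithm works form a null set.
\end{proof}

\section{Undecidability of the Remaining Generators}\label{S7}
No conjecture is used in this section before Theorem~\ref{thm:main}. We first encode arithmetic in the interleaving of arithmetic progressions. We then produce such progressions as the times of visits to polynomially shrinking targets.

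\subsection{Encoding Arithmetic}
A \emph{system} $\Sigma$ is a finite set of constraints of the forms $x_i=1$, $x_i+x_j=x_l$ and $\mathrm{lcm}(x_i,x_j)=x_l$ on positive integers $x_1,\dots,x_v$. Solvability of systems is undecidable, by a classical device (cf.~\cite{Rob49}). Indeed, $\mathrm{lcm}(x,x+1)=x^2+x$ defines squares, and $(x+y)^2=x^2+y^2+2xy$ then defines products, so Hilbert's tenth problem~\cite{Mat93} reduces to it.

\begin{lemma}\label{lem:arith}
From a system $\Sigma$ one can compute a first-order sentence $\chi$ about a finite interval of integers, with its order and $m=v+2$ subsets $B_1,\dots,B_m$, such that:
\begin{enumerate}
\item[(1)] If $\chi$ holds and each $B_l$ is an arithmetic progression, then $\Sigma$ is solvable.
\item[(2)] If $\Sigma$ is solvable, there are positive reals $\lambda_1,\dots,\lambda_m,\eta,\Lambda$ with the following property. Let $L>0$, and let each $B_l\subseteq\Z$ be a residue class with modulus in $[\lambda_lL,(\lambda_l+\eta)L]$. Then every real interval of length $\Lambda L$ contains an interval of integers on which $\chi$ holds.
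\end{enumerate}
\end{lemma}
\begin{proof}
Rename the subsets $F,E,A_1,\dots,A_v$. The \emph{cell} of a position $y$ is $c(y)=\#\{f\in F:f\le y\}$. The relations $c(y')=c(y)$ and $c(y')=c(y)+2$ are first-order definable. Let $\chi$ state the following.
\begin{itemize}
\item All the sets have at least two elements. Those of $E$ and of the $A_i$ lie strictly between $\min F$ and $\max F$.
\item The cells of consecutive elements of $E$ differ by $2$.
\item The map $c$ is injective on each $A_i$, and $c(A_i)\subseteq c(E)$.
\item For each constraint $x_i=1$, two elements of $c(A_i)$ differ by $2$.
\item For each constraint $x_i+x_j=x_l$, there are cells $e<e'<e''$ such that $e,e'$ are consecutive in $c(A_i)$, $e',e''$ are consecutive in $c(A_j)$, and $e,e''$ are consecutive in $c(A_l)$.
\item For each constraint $\mathrm{lcm}(x_i,x_j)=x_l$, some two cells are consecutive both in $c(A_i)\cap c(A_j)$ and in $c(A_l)$.
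\end{itemize}

(1) Let $F$ and $A_i$ have differences $f$ and $q$. The cells of consecutive elements of $A_i$ differ by $\lfloor q/f\rfloor$ or $\lceil q/f\rceil$. This difference is positive and even, so it is a constant $2x_i$. Thus $c(A_i)$ is a progression with difference $2x_i$, and the last three items show that the $x_i$ solve $\Sigma$.

(2) Take a solution and put $P=\prod_ix_i$. Consider the real progressions $F=\frac12+\Z$, $E=2\Z$ and $A_i=2x_i\Z$, restricted to $[-1,4P+1]$. They satisfy $\chi$; only addition needs an argument. If $x_i+x_j=x_l$, the three numbers become pairwise coprime after division by $\gcd(x_i,x_j)$. The Chinese remainder theorem then gives a common multiple $y$ of $x_i$ and $x_j$ with $y\equiv x_i\pmod{x_l}$ and $0\le y-x_i<P$. The cells of $2(y-x_i)$, $2y$ and $2(y+x_j)$ are as required.

Write these model progressions as $\gamma_l+\bar\lambda_l\Z$ with $\gamma_l\in\{0,\frac12\}$. Suppose each is replaced by a progression whose terms of index $|j|\le4P+2$ differ from the model terms by less than $\frac18$. Then the same terms lie in $[-1,4P+1]$, in the same cells, so $\chi$ still holds.

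Choose $\lambda_l$ with $(4P+2)|\lambda_l-\bar\lambda_l|<\frac1{24}$ and with $\Q$-linearly independent reciprocals. By Kronecker's theorem there is $\Lambda_0$ such that, for any reals $\beta_l$, some $y\in[1,\Lambda_0]$ puts each $y+\gamma_l$ within $\frac1{24}$ of $\beta_l+\lambda_l\Z$. Let $\Lambda=\Lambda_0+4P+1$.

Rescale the given interval to $[0,\Lambda]$. Then $B_l$ becomes $\beta_l+\lambda_l'\Z$ with $0\le\beta_l<\lambda_l'$ and $|\lambda_l'-\lambda_l|\le\eta$. The indices of the relevant terms are bounded independently of $\eta\le1$ and of the $\beta_l$. So for small $\eta$, passing from $\lambda_l$ to $\lambda'_l$ moves each of them by less than $\frac1{24}$. The three errors sum to less than $\frac18$, and $\chi$ holds on $[y-1,y+4P+1]$.
\end{proof}

\subsection{Producing Progressions}
Let $\L$ be non-diagonalisable and of frequency rank at least two. Choose eigenvalues $\nu_1,\nu_2$ with $\Im\nu_1>0$ such that $\alpha=\Im\nu_2/\Im\nu_1$ is irrational. Choose also an eigenvalue $\nu_0$ with a nontrivial Jordan block. There are nonzero linear functionals $z_1,z_2,y_0,y_1$ with algebraic coefficients such that
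\[
z_j\circ\L=\nu_jz_j,\qquad y_0\circ\L=\nu_0y_0,\qquad y_1\circ\L=\nu_0y_1+y_0 .
\]
Call $\rho\in\D$ \emph{non-degenerate} if $z_1(\rho)z_2(\rho)y_0(\rho)\ne0$. Density operators span all operators, so the non-degenerate states form an open subset of $\D$ of probability one. Fix such a $\rho$, not necessarily algebraic.

A \emph{tick} is a time $t\ge0$ at which $z_1(\rho(t))$ is a positive real. The ticks $t_0<t_1<\cdots$ are spaced by $\kappa=2\pi/\Im\nu_1$. At $\rho(t_n)$, the semialgebraic functions $\tau=\Re(y_1/y_0)$ and $\zeta=z_2/|z_2|$ take the values
\[
\tau_n=\kappa n+\kappa_0,\qquad\zeta_n=e^{2\pi\imath(\alpha n+\beta)},
\]
for some reals $\kappa_0,\beta$. Given $\Sigma$, take $m\ge3$ and $\chi$ from Lemma~\ref{lem:arith}, and define the rationals
\[
e_l=\frac{4^{l-m}}{10}\quad(0\le l\le m),\qquad b_l=\frac35-e_l,\qquad\epsilon=\frac{e_0}{6m}.
\]
Among the $n$ with $\tau_n>1$, and for $1\le l\le m$, define
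\begin{align*}
T&=\{n:|\zeta_n-1|\le\tau_n^{-4/5-\epsilon}\},\\
B_l&=\{n:|\zeta_n-1-\imath\tau_n^{-b_l}|\le\tau_n^{-4/5-2\epsilon}\},\\
B_l^+&=\{n:|\zeta_n-1-\imath\tau_n^{-b_l}|\le2\tau_n^{-4/5-2\epsilon}\}.
\end{align*}
Call a finite interval $I\subseteq\mathbb{N}$ \emph{accepting} if it contains at most one element of $T$, if $B_l\cap I=B_l^+\cap I$ for all $l$, and if $B_1,\dots,B_m$ satisfy $\chi$ on $I$.

In the estimates below $X\to\infty$, and implied constants may depend on $\L$, $\rho$, $\Sigma$ and the constants of Lemma~\ref{lem:arith}. Put $g_l(x)=\alpha x+\beta-(\kappa x+\kappa_0)^{-b_l}/(2\pi)$. Since $b_l\ge\frac12$, on $[X,2X]$ we have
\begin{gather}
|\zeta_n-1-\imath\tau_n^{-b_l}|=2\sin(\pi\|g_l(n)\|)+O(1/X),\label{eq:band}\\
|g_l'-\alpha|\asymp X^{-8/5+e_l},\qquad-g_l''\asymp X^{-13/5+e_l}\le X^{-5/2}.\label{eq:der}
\end{gather}
So $B_l$ records the lattice points very close to the graph of $g_l$. Roth's theorem gives
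\begin{equation}\label{eq:roth}
q^2|\alpha-p/q|\ge X^{-o(1)}\qquad(1\le q\le X).
\end{equation}
That lattice points near a short, flat arc are collinear is a standard observation; see~\cite{Hux96}.

\begin{lemma}\label{lem:sound}
If there are accepting intervals with arbitrarily large minimum, then $\Sigma$ is solvable.
\end{lemma}
\begin{proof}
Let $I$ be accepting with $X=\min I$ large, and put $Q=\lceil X^{4/5+5\epsilon/4}\rceil$. Dirichlet's theorem gives a reduced $p/q$ with $q\le Q$ and $|\alpha-p/q|\le1/(qQ)$. By~\eqref{eq:roth}, $q\ge QX^{-o(1)}$. Among any $q$ consecutive integers, one satisfies $\|\alpha n+\beta\|\le2/q=o(X^{-4/5-\epsilon})$. So any $Q$ consecutive integers in $[X,2X]$ include an element of $T$, and $I$ has fewer than $2Q$ elements.

Let $\delta=\tau_X^{-4/5-2\epsilon}/(2\pi)$. By~\eqref{eq:band}, each $n\in B_l\cap I$ gives a lattice point $(n,j)$ with $|g_l(n)-j|\le(1+o(1))\delta$. By~\eqref{eq:der}, $g_l$ differs on $I$ from an affine function by $O(Q^2X^{-5/2})=o(\delta)$. So any three of these lattice points span a triangle of area $O(Q\delta)=o(1)$, and they are collinear.

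Every lattice point $(n,j)$ on the segment between two of them again satisfies $|g_l(n)-j|\le(1+o(1))\delta$. Thus $n\in B_l^+\cap I=B_l\cap I$. Hence $B_l\cap I$ is an arithmetic progression, and Lemma~\ref{lem:arith}(1) applies.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\Sigma$ is solvable, then $[X,2X]$ contains an accepting interval for all large $X$.
\end{lemma}
\begin{proof}
Take $\lambda_l,\eta,\Lambda$ from Lemma~\ref{lem:arith}(2). Put $L=X^{4/5}$ and $Y=X^{3\epsilon}$, so that $Y^{2m}=X^{e_0}$. We look for a place where the graph of every $g_l$ runs along a lattice line whose slope has a prescribed size of denominator.

\emph{Step 1: approximating a slope.} We claim that for each $x\in[X,2X]$ there is a reduced fraction $p/q$ with
\begin{equation}\label{eq:slope}
q\in[\lambda_lL,(\lambda_l+\eta)L],\qquad|g_l'(x)-p/q|\le L^{-2}X^{e_l/2+o(1)}.
\end{equation}
Dirichlet's theorem gives a reduced $p_0/q_0$ with $q_0\le\eta L$ and $|g_l'(x)-p_0/q_0|\le1/(q_0\eta L)$. By~\eqref{eq:der} and~\eqref{eq:roth},
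\[
X^{-o(1)}\le q_0^2|\alpha-p_0/q_0|=O\bigl((q_0/L)^2X^{e_l}+q_0/L\bigr),
\]
so $q_0\ge LX^{-e_l/2-o(1)}$. The range for $q$ has length at least $q_0$, so it contains a $q$ with $pq_0-p_0q=1$ for some integer $p$. Then $p/q$ is reduced and $|g_l'(x)-p/q|=O(1/(q_0L))$, which proves the claim.

\emph{Step 2: fixing all slopes.} We construct intervals $[X,2X]=J_0\supseteq J_1\supseteq\dots\supseteq J_m$ with $|J_l|\asymp X^{1-e_l}Y^{-2l}$, and fractions $p_l/q_l$, such that
\begin{equation}\label{eq:fix}
Y^{-2l}L^{-2}\le g_l'-p_l/q_l\le2Y^{-2l}L^{-2}\quad\text{on }J_l\qquad(1\le l\le m).
\end{equation}
Choose $p_l/q_l$ by~\eqref{eq:slope} at the midpoint of $J_{l-1}$. The function $g_l'$ is monotone, with $|g_l''|\asymp L^{-2}X^{e_l-1}$. On each half of $J_{l-1}$ it therefore varies by an amount of order
\[
L^{-2}X^{e_l-e_{l-1}}Y^{-2(l-1)}\ge L^{-2}X^{e_l/2+e_0/m},
\]
where we used $e_0\le e_{l-1}=e_l/4$. This dominates both the error in~\eqref{eq:slope} and $L^{-2}$. Hence both bounds in~\eqref{eq:fix} are attained within $J_{l-1}$. The interval $J_l$ between the two points has the stated length.

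\emph{Step 3: fixing all intercepts.} Let $h_l(x)=q_lg_l(x)-p_lx$. By~\eqref{eq:fix}, $h_l'\asymp Y^{-2l}/L$ on $J_m$. Since $|J_m|\asymp X^{9/10-e_0}$ and $3e_0<\frac1{10}$, there is an interval $K_{m+1}\subseteq J_m$ of length $LY^{2m+1}$. For $l=m,\dots,1$, suppose that $|K_{l+1}|\asymp LY^{2l+1}$. Then $h_l$ increases by order $Y$ on $K_{l+1}$. So there are an integer $c_l$ and an interval $K_l\subseteq K_{l+1}$, with $|K_l|\asymp LY^{2l-1}$, on which $|h_l-c_l|\le1/Y$.

\emph{Step 4: reading off the sets.} For every integer $n\in K_1$ and every $l$,
\[
\Bigl|g_l(n)-\frac{p_ln+c_l}{q_l}\Bigr|\le\frac1{q_lY}.
\]
If $q_l$ divides $p_ln+c_l$, then $\|g_l(n)\|=O(X^{-4/5-3\epsilon})$, and $n\in B_l$ by~\eqref{eq:band}. Otherwise $\|g_l(n)\|\ge1/(2q_l)\asymp X^{-4/5}$, and $n\notin B_l^+$. So on $K_1$ both $B_l$ and $B_l^+$ coincide with one residue class modulo $q_l$.

As $|K_1|\asymp LY$, Lemma~\ref{lem:arith}(2) gives an interval $I\subseteq K_1$ of length at most $\Lambda L$ on which $\chi$ holds. Two distinct elements of $T\cap I$ would differ by some $q\le\Lambda L$ with $\|q\alpha\|=O(X^{-4/5-\epsilon})$, contrary to~\eqref{eq:roth}. So $I$ is accepting.
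\end{proof}

\begin{theorem}\label{thm:undec}
Let $\L$ be non-diagonalisable and of frequency rank at least two. From a system $\Sigma$ one can compute an untimed STL formula $\phi_\Sigma$ such that, for every non-degenerate $\rho\in\D$, we have $\rho\models\phi_\Sigma$ if and only if $\Sigma$ is solvable. In particular, model checking is undecidable for this fixed QCTMC from any fixed non-degenerate initial state.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $\Sigma$ is solvable exactly when there are accepting intervals with arbitrarily large minimum. This is a first-order sentence about $(\mathbb{N},<,T,B_l,B_l^+)$. By Kamp's theorem in its future form~\cite{GPSS80,Rab14}, it is effectively equivalent, at position $0$, to an LTL formula $\xi$ with next ($\bigcirc$) and until.

We translate each LTL formula $\xi$ into an STL formula $\xi^\sharp$ that holds at $\rho(t_n)$ exactly when $\xi$ holds at $n$. Let $\mathit{tick}$ and $\mathit{up}$ be the semialgebraic conditions $\arg z_1=0$ and $\arg z_1\in[0,\pi)$. Replace each letter by its defining condition on $\tau$ and $\zeta$, which is semialgebraic and independent of $\rho$. Keep the Boolean connectives, and put
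\begin{align*}
(\xi_1\ntl\xi_2)^\sharp&=(\neg\mathit{tick}\vee\xi_1^\sharp)\ntl(\mathit{tick}\wedge\xi_2^\sharp),\\
(\bigcirc\xi_1)^\sharp&=\mathit{up}\ntl\bigl(\neg\mathit{up}\wedge(\neg\mathit{up}\ntl(\mathit{up}\wedge\xi_1^\sharp))\bigr).
\end{align*}
In the second line, each until advances by exactly half a turn of $z_1$. Finally, take $\phi_\Sigma=\neg\mathit{tick}\ntl(\mathit{tick}\wedge\xi^\sharp)$.
\end{proof}

\begin{example}\label{ex:qutrit}
Such generators exist for every $d\ge3$. Let
\[
\mathbf{B}=\begin{pmatrix}0&1\\0&0\end{pmatrix}\oplus\begin{pmatrix}0&-1\\1&0\end{pmatrix}\oplus\begin{pmatrix}0&-2\\1&0\end{pmatrix}.
\]
It has a nontrivial Jordan block and the eigenvalues $\pm\imath$ and $\pm\imath\sqrt2$. Let $\mathcal{B}$ annihilate $\id$ and act as $\mathbf{B}\oplus0$ in an algebraic basis of the traceless Hermitian operators. For a large integer $c$, the map $\Psi(\rho)=\mathcal{B}(\rho)+c\,\tr(\rho)\id/d$ has a positive definite Choi matrix. So $\Psi(\rho)=\sum_j\LL_j\rho\LL_j^\dag$ with algebraic $\LL_j$~\cite{Cho75}, and $\sum_j\LL_j^\dag\LL_j=c\id$ because $\tr\,\Psi(\rho)=c\,\tr(\rho)$. Thus $\L(\rho)=\Psi(\rho)-c\rho$ is a Lindblad generator, and it acts as $\mathcal{B}-c$ on traceless operators.

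In dimension $7$, the population atoms of~\cite{XMGY21} suffice. Let $\mathbf{B}'$ be a rational $7\times7$ matrix that annihilates the all-ones vector $\mathbf{1}$ and acts as $\mathbf{B}$ in a basis of $\mathbf{1}^\perp$. For large $c$, the matrix $\mathbf{G}=\mathbf{B}'+c(\mathbf{1}\mathbf{1}^{\mathrm T}/7-\id)$ has zero column sums and positive off-diagonal entries. With $\HH=0$ and the operators $\sqrt{\mathbf{G}_{ij}}\,|i\rangle\langle j|$ for $i\ne j$, the populations obey $\mathbf{x}'=\mathbf{G}\mathbf{x}$. So $z_1,z_2,y_0,y_1$ can be chosen as linear forms in the populations. \qed
\end{example}

We can now put the three parts together.

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{SC}. For every QCTMC $(\h,\L)$ the following are equivalent:
\begin{enumerate}
\item[(1)] $\L$ is diagonalisable or has frequency rank at most one;
\item[(2)] STL is decidable relative to $\rho$ for almost every $\rho\in\D$;
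\item[(3)] STL is decidable relative to $\rho$ for a set of $\rho\in\D$ of positive probability;
\item[(4)] $\Pr\{\rho:\rho\models\phi\}$ can be computed to any precision from the STL formula $\phi$.
\end{enumerate}
Moreover, STL is decidable over the QCTMCs of dimension $d$ with algebraic initial states if and only if $d\le2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:random}, (1) implies (2) and (4), and (2) clearly implies (3). Suppose that (1) fails. By Theorem~\ref{thm:undec}, $\Pr\{\rho:\rho\models\phi_\Sigma\}$ is $1$ if $\Sigma$ is solvable and $0$ otherwise, so (4) fails. If STL is decidable relative to a non-degenerate $\rho$, then $\rho$ computes the undecidable set of solvable systems. The oracles that compute a fixed undecidable set form a null set~\cite{Sac63}, so (3) fails too. The last assertion follows from Theorem~\ref{thm:exact}(3), Theorem~\ref{thm:undec} and Example~\ref{ex:qutrit}, since algebraic states are dense in $\D$.
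\end{proof}

\section{Concluding Remarks}\label{S8}
Under Schanuel's conjecture, we removed the time bound from the theorem of~\cite{XMGY21} for closed systems and for frequency rank at most one, from every algebraic initial state. We also removed it for all diagonalisable generators, from almost every initial state. For every other generator the bound cannot be removed at any non-degenerate state, and this holds unconditionally.

The following questions remain.
\begin{itemize}
\item Is STL decidable for every diagonalisable generator from every algebraic initial state? Our method stops at exponentially shrinking targets. The construction of Example~\ref{ex:qutrit} embeds any linear differential equation with real algebraic coefficients, up to a factor $e^{-ct}$. So a positive answer would decide the unbounded Continuous Skolem Problem~\cite{COW16} for diagonalisable equations.
\item Does Theorem~\ref{thm:random} hold for random \emph{pure} states? Our proof needs a measure dominated by one that is invariant under the maps $\Rot(\theta)$.
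\item How large are the cutoffs? We find them by search and obtain no complexity bound.
\end{itemize}

\end{document}
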